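# ON THE CONVERGENCE OF THE CENTRAL PATH FOR CONVEX SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Abstract. – *We ask which differentiable convex objectives have a convergent central path under every linear matrix inequality for which the path exists. Given a family of such functions, we consider all objectives obtained from it by positive combinations, affine substitutions and addition of affine terms. If all the resulting primal paths converge, or all the dual ones do, then the members of the family are regularly varying at every point, with asymptotically comparable scales. Conversely, these conditions imply primal-dual convergence when each member is a function of one variable or has level sets of rectangular type. In particular, the path converges for all self-concordant objectives and all smooth objectives of finite type along lines, without analyticity or strict complementarity. For the class generated by a strongly convex function with Lipschitz gradient, convergence is equivalent to directional differentiability of the gradient. We also show that the segment condition, whose sufficiency was left open by Graña Drummond, Iusem and Svaiter, does not imply convergence.*

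Keywords: Convex semidefinite programming, central path, logarithmic barrier, regular variation, epi-convergence.

## 1. INTRODUCTION

The logarithmic barrier method, developed by Fiacco and McCormick [5], replaces a constrained convex problem by a one-parameter family of unconstrained ones. Their minimizers and multipliers form the central path, which polynomial interior point methods follow [14]. When the primal or the dual solution is not unique, it is a basic question whether the path has an end point.

For scalar constraints much is known. The path converges in linear programming [12], and Monteiro and Zhou [13] proved convergence of the primal path for analytic convex data. Graña Drummond and Iusem [7] replaced analyticity by what we will call the *segment condition*: a data function can be constant on a segment only if it is constant on the line spanned by that segment. Some hypothesis is needed, since Gilbert, Gonzaga and Karas [6] found oscillating paths with infinitely differentiable data. An example for another barrier appears in [3].

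For a convex objective and a linear matrix inequality, Graña Drummond, Iusem and Svaiter [8] characterized the existence of the path and proved that its cluster points are optimal. They left open whether the segment condition gives convergence, and asked which assumptions do ([8], Sect. 4). Convergence was then proved by Halická, de Klerk and Roos [10] for linear objectives, and by Graña Drummond and Peterzil [9] for analytic data, including nonlinear constraints. Later work has treated other barriers [11], rates in the linear case [1], and nonconvex problems under strict complementarity and a second order condition [15]. The arguments of [9, 10] rest on the path being semialgebraic, or definable in an o-minimal structure. They do not reach general self-concordant objectives, and they give no necessary conditions.

In this work we obtain a necessary condition for convergence and prove that it is sufficient for two wide classes of functions. Hypotheses such as analyticity or self-concordance are preserved by positive combinations, affine substitutions and addition of affine terms, so we consider the class of objectives that a family $\mathcal G$ generates through these operations. A *scale* of a convex function is the distance, from a given point and in a given direction, at which the function exceeds its tangent by $\mu$. Theorem 1 states that convergence throughout the class forces the members of $\mathcal G$ to be regularly varying, in a sense which extends Karamata's [2], and forces their scales to be comparable as $\mu\downarrow0$. The converse holds if each member is a function of one variable or is *rectangular*. The latter means that, after a tangent is subtracted, the small level sets are comparable to centered boxes with fixed axes.

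For sufficiency we do not show that the path is definable. We build a semialgebraic change of variables in which the barrier problems have a limit. For necessity we show that blocks of order two can turn any monomial in the slack variables of one problem into the position of the path of another. The use of semialgebraic geometry in this subject goes back at least to [9, 10]. We also borrow the representation of geometric means by blocks of order two [14], and the flag that Schulz [18] attached to a convex function of finite type.

Section 2 contains the definitions, the known results that we need and the main theorem. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats smooth and strongly convex objectives and gives the counterexample to the segment condition. Section 6 collects further consequences and limitations.

## 2. THE CENTRAL PATH AND THE SCALES OF THE OBJECTIVE

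By an *objective* we mean a proper closed convex function $f:\Re^n\to\Re\cup\{+\infty\}$ whose effective domain $ed(f)$ is open and which is differentiable there. As in [8], we consider

$$\text{(NP)}\qquad \min f(x)\quad\text{s.t.}\quad F(x)\ge0,$$

where $F(x)=F_0+\sum_{i=1}^n x_iF_i$ and the $F_i$ are symmetric matrices of order $m$. We write $Y\ge0$ and $Y>0$ for positive semidefiniteness and definiteness, and $Y\bullet W=\mathrm{Tr}(YW)$.

**Assumptions**

A.1. The map $F$ is injective.

A.2. $F(\tilde x)>0$ for some $\tilde x\in ed(f)$.

A.3. The solution set Sol(NP) is nonempty and bounded.

Under these assumptions $\Phi_\mu=f-\mu\log\det F$ has a unique minimizer $x(\mu)$ on $\{F>0\}$ for each $\mu>0$. With $Z(\mu)=\mu F(x(\mu))^{-1}$, the pairs $(x(\mu),Z(\mu))$ form the *central path*. It is bounded for bounded $\mu$, and its cluster points as $\mu\downarrow0$ are optimal ([8], Th. 1, Props. 4 and 5). Boundedness and uniqueness imply that it is continuous. Unless otherwise stated, limits are taken as $\mu\downarrow0$.

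The equations $\frac{\partial f}{\partial x_i}(x(\mu))=F_i\bullet Z(\mu)$ and the gradient inequality give

$$f(x(\mu))-f(x^*)\le m\mu\quad\text{for }x^*\in\text{Sol(NP)},\tag{1}$$

$$\Phi_\mu(x)-\Phi_\mu(x(\mu))\ge\mu\,d\big(F(x),F(x(\mu))\big)\quad\text{if }F(x)>0.\tag{2}$$

Here $d(Y,W)=\sum_i(r_i-1-\log r_i)$, where the $r_i$ are the eigenvalues of $W^{-1}Y$. This function is continuous, invariant under congruence, and positive unless $Y=W$.

Let $\mathcal G$ be a family of objectives, in any numbers of variables. A problem (NP) is *generated by* $\mathcal G$ if it satisfies A.1–A.3 and

$$f(x)=f_0(x)+\sum_{j=1}^J c_j\,g_j(M_jx+b_j),\tag{3}$$

with $f_0$ affine, $J\ge0$, $c_j>0$, $g_j\in\mathcal G$, and arbitrary matrices $M_j$ and vectors $b_j$.

Let $g$ be an objective on $\Re^k$, let $a\in ed(g)$, and put

$$D(h)=g(a+h)-g(a)-\nabla g(a)^\top h.$$

A direction $v$ is *curved* if $D(tv)>0$ for some $t>0$. In this case $t\mapsto D(tv)$ is continuous from $[0,\infty)$ to $[0,\infty]$, unbounded, and strictly increasing where it is positive and finite. The *scale* $s_v$ of $g$ at $a$ is defined by

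$$D(s_v(\mu)v)=\mu,\qquad s_v(\mu)>0.$$

To a basis $e_1,\dots,e_k$ of curved directions we associate the functions

$$\Delta_\mu(u)=\frac1\mu\,D\Big(\sum_{i=1}^k u_i\,s_{e_i}(\mu)\,e_i\Big).\tag{4}$$

For example, if $g(h)=h_1^2+h_2^4$ and $a=0$, the canonical basis gives the scales $\mu^{1/2}$ and $\mu^{1/4}$, and $\Delta_\mu=g$.

Recall that closed convex functions $h_\mu$ *epi-converge* to $h$ if, for every $u$ and every sequence $\mu_l\downarrow0$, one has $\liminf h_{\mu_l}(u^l)\ge h(u)$ for all sequences $u^l\to u$, and $h_{\mu_l}(u^l)\to h(u)$ for at least one. We will use the following facts ([17], Ths. 7.6, 7.17, 7.31, 12.32 and 12.35; [16], Th. 24.9).

E.1. Every sequence has an epi-convergent subsequence, whose limit is closed and convex. If all these limits coincide, the family epi-converges. Cluster points of minimizers then minimize the limit.

E.2. If $h$ is closed and convex and $ed(h)$ has interior points, epi-convergence to $h$ is equivalent to pointwise convergence to $h$ on a dense set. It implies $h_\mu(u_\mu)\to h(u)$ whenever $u_\mu\to u$ and $u$ is not on the boundary of $ed(h)$.

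E.3. For proper functions, epi-convergence implies pointwise convergence of the proximal maps $(I+\partial h_\mu)^{-1}$ to $(I+\partial h)^{-1}$. The latter map determines $h$ up to an additive constant.

We can now give the three definitions on which the main theorem rests.

- A scale $s$ is *regularly varying* if, for some $\alpha$, $s(\lambda\mu)/s(\mu)\to\lambda^\alpha$ for all $\lambda>0$. The function $g$ is *regularly varying at* $a$ if all its scales at $a$ are, and $\Delta_\mu$ epi-converges for every basis of curved directions.
- A set of scales is *comparable* if, for any $s_1,\dots,s_p$ in the set and any integers $k_0,\dots,k_p$, the product $\mu^{k_0}s_1(\mu)^{k_1}\cdots s_p(\mu)^{k_p}$ has a limit in $[0,+\infty]$.
- The function $g$ is *rectangular at* $a$ if, for some basis of curved directions, some $\kappa\ge1$ and all small $\mu$,

$$\{u\mid\|u\|_\infty\le1/\kappa\}\subset\{u\mid\Delta_\mu(u)\le1\}\subset\{u\mid\|u\|_\infty\le\kappa\}.\tag{5}$$

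Lemma 8 will give a test for (5) which involves only lines.

THEOREM 1: *Let $\mathcal G$ be a family of objectives, and consider the following conditions:*

1. *$(x(\mu),Z(\mu))$ converges for every problem generated by $\mathcal G$;*
2. *$x(\mu)$ converges for every problem generated by $\mathcal G$ in which $F$ is block diagonal with blocks of order at most two;*
3. *$Z(\mu)$ converges for every problem as in Condition 2;*
4. *each member of $\mathcal G$ is regularly varying at every point of its domain, and the set of all the scales of the members of $\mathcal G$ is comparable.*

*Each of Conditions 1, 2 and 3 implies Condition 4. If each member of $\mathcal G$ either is a function of one variable or is rectangular at every point of its domain, then the four conditions are equivalent.*

The proof occupies the next two sections.

## 3. SUFFICIENCY OF REGULAR VARIATION

A *monomial* will be a positive constant times a product of integer powers of some variables. We use two facts on semialgebraic sets ([4], Chaps. 2 and 6). Sets and maps defined from them by first order formulas are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. The first lemma is a form of the usual ordering of a field of rational functions by leading monomials.

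LEMMA 2: *Let $s_1,\dots,s_p$ be comparable scales and let $s_0(\mu)=\mu$. There exist a curve $t(\mu)\in\Re^r_{++}$ and monomials $\hat s_i$ such that $s_i(\mu)/\hat s_i(t(\mu))\to1$ for all $i$, and such that $h(t(\mu))$ has a limit in $[-\infty,+\infty]$ for every semialgebraic $h:\Re^r_{++}\to\Re$.*

*Proof:* For $k\in\mathbb Z^{p+1}$ write $s^k=\prod_i s_i^{k_i}$. The vectors $k$ for which $s^k$ has a finite positive limit form a subgroup $\Lambda$ with torsion-free quotient. Hence $\mathbb Z^{p+1}=\Lambda\oplus\Lambda'$ for some subgroup $\Lambda'$. Take a basis $k^1,\dots,k^r$ of $\Lambda'$ and put $t_j=s^{k^j}$. Decomposing the canonical vectors of $\mathbb Z^{p+1}$ gives the monomials $\hat s_i$.

Every nonconstant monomial in $t(\mu)$ tends to $0$ or to $+\infty$. Therefore one term of any nonzero polynomial in $t(\mu)$ dominates the others, and the sign of the polynomial is eventually constant. So, for each real $c$, the semialgebraic condition $h(t(\mu))<c$ is eventually true or eventually false. Thus $h(t(\mu))$ has a limit. $\square$

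The next result needs information at only one solution of the problem.

PROPOSITION 3: *Assume A.1–A.3, let $f$ be given by (3), and let $x^*\in$ Sol(NP). Suppose that, for each $j$, one of the following holds at the point $M_jx^*+b_j$:*

*(a) for some basis of curved directions of $g_j$, (5) holds and $\Delta_\mu$ epi-converges;*

*(b) $g_j$ is a function of one variable and its scales are regularly varying.*

*If the finitely many scales involved in (a) and (b) are comparable, then $(x(\mu),Z(\mu))$ converges.*

*Proof:* We may assume that $x^*=0$, $f(0)=0$ and $M_j\ne0$ for all $j$. Let $D_j$ be the function $D$ of $g_j$ at $b_j$, and let $\ell(x)=\nabla f(0)^\top x$. Then

$$f(x)=\ell(x)+\sum_jc_jD_j(M_jx).\tag{6}$$

Since $0$ is optimal, all terms of (6) are nonnegative on the feasible set. By A.3, the level sets $\Gamma_\mu=\{x\mid F(x)\ge0,\ f(x)\le\mu\}$ are bounded ([16], Cor. 8.7.1).

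*Step 1: a semialgebraic model of the level sets.* In case (a), let $B_j=\{\sum_iu_is_{e_i}(\mu)e_i\mid\|u\|_\infty\le1\}$. In case (b), let $B_j=[-s_{-1}(\mu),s_1(\mu)]$, an end being infinite if its direction is not curved. For a common $\kappa$ and all small $\mu$,

$$\kappa^{-1}B_j\subset\{D_j\le\mu\}\subset\kappa B_j.$$

Apply Lemma 2 to the scales involved. Let $\hat B_j(t)$ be obtained from $B_j$ by replacing each scale with its monomial, and put

$$T(t)=\{x\mid F(x)\ge0,\ \ \ell(x)\le\hat s_0(t),\ \ M_jx\in\hat B_j(t)\text{ for all }j\}.$$

For small $\mu$, each monomial is within a factor $2$ of the function it replaces. Thus $x\in T(t(\mu))$ implies $f(x/2\kappa)\le(1+\sum_jc_j)\mu$. Conversely, if $x\in\Gamma_\mu$, each term of (6) is at most $\mu$. All the functions involved are convex and vanish at $0$, so there is $K\ge1$ such that

$$K^{-1}T(t(\mu))\subset\Gamma_\mu\subset K\,T(t(\mu))\quad\text{for small }\mu.\tag{7}$$

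The recession cone of the closed convex set $T(t)$ does not depend on $t$, so $T(t)$ is compact by (7). It has interior points, because it contains all feasible points near $0$.

*Step 2: a change of variables.* Select semialgebraically an $n\times n$ matrix $A(t)$ which maximizes $|\det A|$ among the matrices with columns in $T(t)$. It is nonsingular. Let $\Sigma=\{u\in\Re^n\mid u_i\ge0,\ \sum_iu_i\le1\}$. Convexity and Cramer's rule give

$$\Sigma\subset A(t)^{-1}T(t)\subset[-1,1]^n.\tag{8}$$

From now on $A=A(t(\mu))$. By Lemma 2, any semialgebraic function of $t$ which stays bounded along $t(\mu)$ converges.

Let $u^0$ be the barycenter of $\Sigma$. The point $Au^0$ is interior to the feasible set, so $X=F(Au^0)>0$ by A.2. Define

$$G_\mu(u)=X^{-1/2}F(Au)X^{-1/2}.$$

The values of this affine map at the vertices of $\Sigma$ are positive semidefinite, and their mean is $I$. They are therefore bounded, and $G_\mu$ converges to an affine map $G$. Since $G\ge0$ on $\Sigma$ and $G(u^0)=I$, we have $G>0$ in the interior of $\Sigma$. Put

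$$\Psi_\mu(u)=\frac{f(Au)}\mu-\log\det G_\mu(u),$$

with value $+\infty$ unless $G_\mu(u)>0$. This function differs from $\Phi_\mu(Au)/\mu$ by a constant, so its minimizer is $u(\mu)=A^{-1}x(\mu)$.

*Step 3: epi-convergence of $\Psi_\mu$.* Expand $f$ by (6). We claim that each term of $\Psi_\mu(u)$ has a limit in $(-\infty,+\infty]$ for almost every $u$. For the barrier term this is true whenever $\det G(u)\ne0$. The coefficients of $\ell(Au)/\hat s_0$ lie in $[0,1]$, so $\ell(Au)/\mu$ has a finite limit.

In case (a), write $D_j(M_jAu)/\mu=\Delta_\mu(L_\mu u)$, where $L_\mu u$ is the vector of coordinates of $M_jAu$ in the basis $s_{e_i}(\mu)e_i$. If the scales are replaced by their monomials, $L_\mu$ becomes a semialgebraic function of $t$ with entries in $[-1,1]$. Hence $L_\mu$ converges to a matrix $L$. Let $\Delta$ be the epi-limit of $\Delta_\mu$. By E.2, the term converges unless $Lu$ is on the boundary of $ed(\Delta)$. By (5), $0$ is interior to $ed(\Delta)$. So the exceptional set meets each ray from the origin at most once, and it has measure zero.

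In case (b), write $M_jA=\rho\,\eta^\top$, with $\rho>0$ and $\|\eta\|=1$. Then $\eta$ converges to a unit vector $\bar\eta$. Take $u$ with $\bar\eta^\top u>0$; the other open half-space is treated in the same way. If the direction $1$ is not curved, the term is eventually zero. Otherwise let $s$ be its scale, with index $\alpha\ge0$. By Lemma 2, $\rho/s(\mu)$ has a limit $c\in[0,+\infty]$, so

$$r_\mu=M_jAu/s(\mu)\to r=c\,\bar\eta^\top u.$$

For $\lambda>0$ and small $\mu$,

$$D_j(M_jAu)/\mu\le\lambda\iff r_\mu\le s(\lambda\mu)/s(\mu).$$

If $\alpha>0$, the term therefore tends to $r^{1/\alpha}$. If $\alpha=0$, it tends to $0$ for $r<1$ and to $+\infty$ for $r>1$. The points with $r=1$ lie in a hyperplane, and the claim is proved.

Let $U$ be the interior of $K^{-1}\Sigma$. For $u\in U$, (7) and (8) give $0\le f(Au)/\mu\le1$, and $G(u)>0$. Hence $\Psi_\mu(u)$ stays bounded. Let $\Psi$ be the epi-limit of $\Psi_\mu$ along some sequence. Its domain contains $U$, so by E.2 it agrees almost everywhere with the pointwise limit of $\Psi_\mu$. By E.2 again, the whole family epi-converges to $\Psi$. This function is closed, convex and finite on $U$, hence proper.

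*Step 4: convergence of the path.* By (1), $x(\mu)/m\in\Gamma_\mu$. So $u(\mu)$ is bounded, by (7) and (8). The minimum values $\Psi_\mu(u(\mu))$ are bounded above and $f(x(\mu))\ge0$, so $\det G_\mu(u(\mu))$ is bounded away from zero. Thus every cluster point $\bar u$ of $u(\mu)$ minimizes $\Psi$ and satisfies $G(\bar u)>0$.

Let $\bar u=\lim u(\mu_l)$ and $\bar u'$ be two cluster points. Choose $u^l\to\bar u'$ with $\Psi_{\mu_l}(u^l)\to\Psi(\bar u')$. By (2),

$$d\big(G_{\mu_l}(u^l),G_{\mu_l}(u(\mu_l))\big)\le\Psi_{\mu_l}(u^l)-\Psi_{\mu_l}(u(\mu_l)).$$

The upper limit of the right side is at most $\Psi(\bar u')-\Psi(\bar u)=0$. Hence $G(\bar u')=G(\bar u)$, and $W_\mu=G_\mu(u(\mu))$ converges to a positive definite matrix. Finally,

$$F(x(\mu))=X^{1/2}W_\mu X^{1/2},\qquad Z(\mu)=(\mu X^{-1})^{1/2}W_\mu^{-1}(\mu X^{-1})^{1/2}.\tag{9}$$

The central path is bounded, so $X$ and $\mu X^{-1}$ are bounded. Since $X$ and $\hat s_0X^{-1}$ are semialgebraic in $t$, and $\hat s_0/\mu\to1$, both $X$ and $\mu X^{-1}$ converge. The result follows from (9) and A.1. $\square$

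## 4. NECESSITY OF REGULAR VARIATION

In this section $\mathcal G$ is an arbitrary family of objectives. We call a problem *linearly constrained* if $F(x)=\mathrm{diag}(z_1(x),\dots,z_m(x))$, and we then write $z(\mu)=z(x(\mu))$ for its vector of slacks.

We first show how to add variables to such a problem while changing its slacks very little. Let $y$ be a vector of new variables, let $q(y)$ be a function of the form (3), and let

$$H(z,y)=H_0+\sum_iz_iH_i+\sum_jy_jH_j'$$

be a symmetric matrix of order $\nu$. We require that

$$H_0,\dots,H_m\ge0,\qquad q(0)=0,\qquad q(y)\ge0\text{ whenever }H(z,y)\ge0.\tag{10}$$

For a positive integer $N$, consider

$$(\mathrm{NP}^N)\qquad\min\ Nf(x)+q(y)\quad\text{s.t.}\quad\mathrm{diag}\big(F(x),\dots,F(x),H(z(x),y)\big)\ge0,$$

with $N$ copies of $F(x)$. If $x$ is feasible for (NP), then $(x,0)$ is feasible here. So the solutions are the feasible pairs with $x\in$ Sol(NP) and $q(y)=0$.

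LEMMA 4: *Suppose that (NP) is linearly constrained, that (10) holds, and that (NP) and $(\mathrm{NP}^N)$ satisfy A.1–A.3. Let $z^N(\mu)$ be the value of $z(x)$ on the central path of $(\mathrm{NP}^N)$. If $N>\nu$, then for all $i$ and $\mu$,*

$$\left|\log\frac{z_i^N(\mu)}{z_i(\mu)}\right|\le\frac{2\nu}{N-\nu}.$$

*Proof:* Let $(x',y')$ be the central point of $(\mathrm{NP}^N)$, let $\theta$ be the largest of the left sides, and put $\rho=e^{-\theta}$. By (10) and convexity,

$$H(z(\mu),\rho y')\ge\rho H(z^N(\mu),y')>0,\qquad q(\rho y')\le q(y').$$

Comparing the barrier function of $(\mathrm{NP}^N)$ at $(x',y')$ and at $(x(\mu),\rho y')$, we get

$$N\big(\Phi_\mu(x')-\Phi_\mu(x(\mu))\big)\le\mu\nu\theta.$$

Now use (2) and the elementary inequality $e^{\pm\theta}-1\mp\theta\ge\theta^2/(2+\theta)$. They give $N\theta^2/(2+\theta)\le\nu\theta$, and the bound follows. $\square$

The following proposition is the only place where blocks of order two are needed.

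PROPOSITION 5: *Assume Condition 2 or Condition 3. For every linearly constrained problem generated by $\mathcal G$ and every monomial $\pi$, the function $\pi(z(\mu))$ has a limit in $[0,+\infty]$.*

*Proof:* Suppose, on the contrary, that

$$\liminf\pi(z(\mu))<c<c'<\limsup\pi(z(\mu)).\tag{11}$$

Write $\pi/c=\pi_1/\pi_2$, where $\pi_1$ and $\pi_2$ are products of $2^l$ factors, $l\ge1$, and each factor is some $z_i$ or a positive constant.

Place the factors of $\pi_1$ at the leaves of a complete binary tree, and let $t_v$ denote the factor at the leaf $v$. To every other node $v$, with children $v'$ and $v''$, assign a new variable $t_v$ and the block

$$\begin{pmatrix}t_{v'}&t_v\\t_v&t_{v''}\end{pmatrix}.$$

Build a second tree for $\pi_2$, and call $t$ and $t'$ the variables at the two roots. Add two variables $u,w$ and the blocks

$$\begin{pmatrix}t&u\\u&w\end{pmatrix},\qquad\begin{pmatrix}t'&u\\u&w'\end{pmatrix},\qquad(u).$$

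The remaining choices depend on the hypothesis.

- Under Condition 2, put $w'=1-w$ and $q=0$. The *output* is the primal coordinate $w$.
- Under Condition 3, put $w'=w$ and $q=w$. The *output* is $\mu t/(tw-u^2)$, a diagonal entry of the dual matrix.

Let $H$ consist of all these blocks. Then (10) holds. Each new variable is an entry of $H$, which gives A.1 for $(\mathrm{NP}^N)$. For A.2, take $t_v=\frac12\sqrt{t_{v'}t_{v''}}$, $w=\frac12$ and a small $u>0$. On the solution set the $t_v$ are bounded, $0\le w\le1$ and $u^2\le tw$, which gives A.3. By hypothesis, the output converges along the central path of $(\mathrm{NP}^N)$.

We claim that the output depends only on $\omega=(\pi(z^N(\mu))/c)^{1/2^l}$, and that it equals $\frac12$ if and only if $\omega=1$.

At a central point, the new variables minimize $q/\mu-\log\det H$ with $z=z^N(\mu)$ fixed. Write $t_v=\gamma_v\tau_v$, where $\gamma_v$ is the geometric mean of the leaves below $v$. Let $\tau$ and $\tau'$ collect the rescaled variables of the two trees, with root components $\tau_0$ and $\tau_0'$. Since $\gamma_v^2=\gamma_{v'}\gamma_{v''}$, the barriers of the trees are $\Theta(\tau)$ and $\Theta(\tau')$ up to additive constants, where $\Theta$ is a strictly convex function independent of $z$.

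Put $\varepsilon=1$ under Condition 2 and $\varepsilon=\mu$ under Condition 3. Write $w=\varepsilon\hat w$, $w'=\varepsilon\hat w'$ and $u=(\varepsilon\pi_2^{1/2^l})^{1/2}\hat u$. Up to a constant, the function being minimized becomes

$$\Theta(\tau)+\Theta(\tau')-\log(\omega\tau_0\hat w-\hat u^2)-\log(\tau_0'\hat w'-\hat u^2)-\log\hat u,\tag{12}$$

with the additional term $\hat w$ under Condition 3. Its unique minimizer depends only on $\omega$. At this minimizer put

$$\zeta=\Big(\hat w-\frac{\hat u^2}{\omega\tau_0}\Big)^{-1},\qquad\zeta'=\Big(\hat w'-\frac{\hat u^2}{\tau_0'}\Big)^{-1}.$$

Under Condition 2, the output is $\hat w$, and stationarity in $\hat w$ gives $\zeta=\zeta'$. Under Condition 3, the output is $\zeta$, and stationarity gives $\zeta+\zeta'=1$.

If $\omega=1$, the minimization is symmetric in $(\tau,\hat w)$ and $(\tau',\hat w')$, so the output is $\frac12$. Conversely, let the output be $\frac12$. In both cases $\hat w=\hat w'$ and $\zeta=\zeta'$, whence $\omega\tau_0=\tau_0'$. Stationarity in the tree variables says that $\tau$ and $\tau'$ are both critical points of the strictly convex function $\tau\mapsto\Theta(\tau)-\hat w\zeta\log\tau_0$, with the number $\hat w\zeta>0$ held fixed. So $\tau=\tau'$ and $\omega=1$. This proves the claim.

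By Lemma 4, (11) remains true with $z^N$ in place of $z$ when $N$ is large. By continuity, $\pi(z^N(\mu))$ takes each of the values $c$ and $c'$ for arbitrarily small $\mu$. At the former the output is $\frac12$, and at the latter it is a fixed number other than $\frac12$. This contradicts its convergence. $\square$

We now apply Proposition 5 to problems in one variable. Let $v$ be a curved direction of a member of $\mathcal G$ at some point, and put $\varphi(t)=D(tv)$. The problem of minimizing $\varphi(t)$ subject to $t\ge0$ is generated by $\mathcal G$. Its central path $\sigma_v(\mu)$ is the solution of $t\varphi'(t)=\mu$.

PROPOSITION 6: *Assume Condition 2 or Condition 3. Then each quotient $s_v/\sigma_v$ has a finite positive limit, and the scales of the members of $\mathcal G$ are regularly varying and comparable.*

*Proof:* On $t\ge0$, the objective $\varphi/\lambda$ has the path $\sigma_v(\lambda\mu)$, and the objective $t$ has the path $\mu$. Apply Proposition 5 to direct sums of such problems. Every monomial in $\mu$ and in finitely many functions $\sigma_v(\lambda\mu)$ then has a limit. So it suffices to show that $\sigma=\sigma_v$ is regularly varying and that $s_v/\sigma$ has a finite positive limit.

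The function $\sigma$ is increasing, and $\sigma(\mu)/\mu=1/\varphi'(\sigma(\mu))$ is nonincreasing. Thus $\sigma(\lambda\mu)/\sigma(\mu)$ lies between $1$ and $\lambda$. Its limit is monotone and multiplicative in $\lambda$, so it equals $\lambda^\alpha$ for some $\alpha\in[0,1]$. Since $t\varphi'(t)>\lambda\mu$ exactly when $t>\sigma(\lambda\mu)$, Fubini's theorem and dominated convergence give

$$\frac{\varphi(\sigma(\mu))}\mu=\int_0^{\sigma(\mu)}\frac{t\varphi'(t)}\mu\,\frac{dt}t=\int_0^1\log\frac{\sigma(\mu)}{\sigma(\lambda\mu)}\,d\lambda\ \longrightarrow\ \alpha.$$

If $\alpha>0$ and $0<\lambda<1/\alpha<\lambda'$, it follows that $\sigma(\lambda\mu)\le s_v(\mu)\le\sigma(\lambda'\mu)$ for small $\mu$. Hence $s_v/\sigma\to\alpha^{-\alpha}$.

Now let $\alpha=0$. The gradient inequality gives, for all $\lambda>0$,

$$\varphi(\sigma(\mu))\le\mu\le\varphi\big((1+1/\lambda)\sigma(\lambda\mu)\big).$$

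So $s_v\ge\sigma$ and $\limsup s_v/\sigma\le1+1/\lambda$. Hence $s_v/\sigma\to1$. $\square$

It remains to control the objective away from the coordinate axes.

PROPOSITION 7: *Assume Condition 2 or Condition 3. For every $g\in\mathcal G$, every $a\in ed(g)$ and every basis of curved directions, $\Delta_\mu$ epi-converges.*

*Proof:* Put $\sigma_i=\sigma_{e_i}$, and define $\tilde\Delta_\mu$ by (4) with $\sigma_i$ in place of $s_{e_i}$. By Proposition 6, it suffices to prove that $\tilde\Delta_\mu$ epi-converges. Its epi-limits along sequences are nonnegative and vanish at $0$. By E.1 and E.3, it is enough to show that $P_\mu(\xi)=(I+\partial\tilde\Delta_\mu)^{-1}(\xi)$ converges for each $\xi\in\Re^k$.

Let (NP) be the problem of minimizing $\sum_iD(z_ie_i)$ subject to $z_i\ge0$. Its path is $(\sigma_i(\mu))$. Take an integer $p>\|\xi\|^2$ and put $R=\sqrt{2p}$. Let $q(y)=D(\sum_iy_ie_i)$, and let $H$ be the diagonal matrix in which each of

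$$(R-\xi_i)z_i+y_i,\qquad(R+\xi_i)z_i-y_i,\qquad i=1,\dots,k,$$

appears $p$ times. Then (10) holds, and $(\mathrm{NP}^N)$ is a linearly constrained problem generated by $\mathcal G$. Along its path put $w_i=y_i/z_i$. The number $R-\xi_i+w_i\in(0,2R)$ is a quotient of two slacks, so $w$ converges by Proposition 5.

For fixed $z$, the vector $w$ minimizes $D(\sum_iw_iz_ie_i)/\mu+\beta(w)$, where

$$\beta(w)=-p\sum_i\log\big(1-(w_i-\xi_i)^2/R^2\big).$$

Since $D\ge0=D(0)$ and $\xi_i^2/R^2<\frac12$,

$$\tfrac12\|w-\xi\|^2\le\beta(w)\le\beta(0)\le\|\xi\|^2.\tag{13}$$

Put $r_i=z_i^N(\mu)/\sigma_i(\mu)$ and $u_i=r_iw_i$. Stationarity reads

$$r_i\,\frac{\partial\tilde\Delta_\mu}{\partial u_i}(u)+\frac{w_i-\xi_i}{1-(w_i-\xi_i)^2/R^2}=0.\tag{14}$$

The bound (13) does not depend on $\mu$, $p$ or $N$. For fixed $p$, Lemma 4 gives $r_i\to1$ as $N\to\infty$, uniformly in $\mu$. Given $\epsilon>0$, (14) shows that we can choose first $p$ and then $N$ so that, for all $\mu$,

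$$\|u-w\|\le\epsilon,\qquad\|u+\nabla\tilde\Delta_\mu(u)-\xi\|\le\epsilon.$$

The map $P_\mu$ is nonexpansive and sends $u+\nabla\tilde\Delta_\mu(u)$ to $u$. Hence $\|P_\mu(\xi)-w\|\le2\epsilon$. As $w$ converges and $\epsilon$ is arbitrary, $P_\mu(\xi)$ converges. $\square$

*Proof of Theorem 1:* Condition 1 contains Conditions 2 and 3. Either of these implies Condition 4, by Propositions 6 and 7. Under the additional hypothesis on $\mathcal G$, Condition 4 gives the assumptions of Proposition 3 for every problem generated by $\mathcal G$, so Condition 1 holds. $\square$

For a family of functions of one variable, Propositions 3 and 6 give a simpler statement: all the generated paths converge if and only if the scales are regularly varying and comparable.

## 5. BEHAVIOR OF THE PATH FOR SMOOTH AND STRONGLY CONVEX OBJECTIVES

We begin by showing that a definite order of growth on each line implies rectangularity. For smooth functions, the flag used below and the resulting weighted Taylor expansion are due to Schulz [18].

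LEMMA 8: *Let $g$ be an objective on $\Re^k$ and let $a\in ed(g)$. Suppose that for each $v\ne0$ there is $p(v)>0$ such that $D(tv)/|t|^{p(v)}$ stays between two positive constants for small $t\ne0$. Then there is a basis for which (5) holds and for which, with $p_i=p(e_i)$, the functions*

$$E_\mu(u)=\frac1\mu D\Big(\sum_i\mu^{1/p_i}u_ie_i\Big)$$

*stay uniformly bounded on each bounded set as $\mu\downarrow0$.*

*Proof:* By convexity, the sets $V_p=\{v\mid D(tv)=O(|t|^p)\text{ as }t\to0\}$ are nested subspaces. Choose a basis such that each $V_p$ is spanned by part of it. A nonzero combination of the $e_i$ with $p_i=p$ then has order exactly $p$.

Convexity also gives a constant $C$ such that $E_\mu(u)\le C\sum_i|u_i|^{p_i}$ on any given bounded set, for small $\mu$. Hence every sequence $\mu_l\downarrow0$ has a subsequence along which $E_\mu$ converges locally uniformly ([16], Th. 10.9). The limit $E$ is convex, nonnegative, and satisfies the same bound.

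Suppose that $E(u)=0$ with $u\ne0$. Let $p$ be the least $p_i$ with $u_i\ne0$. Write $u=u'+u''$, where $u'$ contains the components with $p_i=p$. For $0<t\le1$ we have $E(tu)=0$, so

$$E(tu'/2)\le\tfrac12E(tu)+\tfrac12E(-tu'')=o(t^p)\quad\text{as }t\downarrow0.$$

But $\sum_iu_i'e_i$ has order $p$, so $E(tu'/2)\ge ct^p$ with $c>0$. This is a contradiction.

Therefore, for small $\mu$, $E_\mu$ is bounded below by a positive constant on the unit sphere. By convexity, $\{E_\mu\le1\}$ lies between two fixed centered cubes. Since $s_{e_i}(\mu)/\mu^{1/p_i}$ stays between positive constants, (5) follows. $\square$

The next result shows that the segment condition becomes sufficient when vanishing derivatives take the place of the segment.

COROLLARY 9: *Assume A.1–A.3, and let $f$ be of class $C^r$ near a solution $x^*$, where $r\in\{2,3,\dots,\infty\}$. Suppose that $f$ is affine on every line through $x^*$ along which its derivatives of orders $2$ to $r$ vanish at $x^*$. Then $(x(\mu),Z(\mu))$ converges. In particular, this holds for every self-concordant objective.*

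*Proof:* Let $D$ be associated to $f$ at $x^*$, and let $V$ be the subspace of those $v$ with $D(tv)=0$ for all real $t$. Then $D$ is invariant under translations by $V$ ([16], Cor. 8.6.1). So $f$ is an affine function plus $g(M(x-x^*))$, where $g$ is the restriction of $D$ to a complement of $V$, and $M$ is the projection onto that complement along $V$. If the complement is $\{0\}$, Proposition 3 applies with $J=0$.

Otherwise, for each $v\ne0$ in the complement, $g(tv)=(c(v)+o(1))t^{p(v)}$ as $t\to0$, with $c(v)>0$ and a finite even $p(v)\le r$. Take the basis of Lemma 8, put $p=\max_ip_i$, and let $Q$ be the Taylor polynomial of degree $p$ of $g$ at $0$. For fixed $u$, the vector $h=\sum_i\mu^{1/p_i}u_ie_i$ satisfies $\|h\|^p=O(\mu)$. Hence

$$E_\mu(u)=Q(h)/\mu+o(1).$$

The first term on the right is a finite linear combination of powers of $\mu$. It is bounded, so it converges. Thus the convex functions $E_\mu$ converge pointwise, and so locally uniformly. Moreover $s_{e_i}(\mu)/\mu^{1/p_i}\to c(e_i)^{-1/p_i}$. Therefore $\Delta_\mu$ epi-converges, the scales are comparable, and Proposition 3 applies.

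If $f$ is self-concordant, it is $C^3$ and its restriction $\varphi$ to a line satisfies $|\varphi'''|\le c\,(\varphi'')^{3/2}$. If $\varphi''$ vanishes at one point, Gronwall's inequality shows that $\varphi$ is affine on its domain. This domain is the whole line, because it is open and $\varphi$ is closed. So the hypothesis holds with $r=2$. $\square$

For strongly convex functions with Lipschitz gradient, Theorem 1 identifies the exact amount of second order regularity that is needed.

COROLLARY 10: *Let $g$ be an objective which, near each point of its domain, is strongly convex and has a Lipschitz gradient. The central path converges for every problem generated by $\{g\}$ if and only if $\nabla g$ has one-sided directional derivatives at all points of $ed(g)$, in all directions.*

*Proof:* Lemma 8 applies with $p(v)=2$, so convergence is equivalent to Condition 4. Fix $a$ and consider the functions $v\mapsto D(tv)/t^2$ for small $t>0$. Their gradients are $(\nabla g(a+tv)-\nabla g(a))/t$, and these are uniformly Lipschitz on bounded sets. The functions and their gradients vanish at $0$. By the Arzelà–Ascoli theorem, the functions converge pointwise as $t\downarrow0$ if and only if the gradients do.

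If they converge at every $a$, each scale is asymptotic to a positive multiple of $\sqrt\mu$, and each $\Delta_\mu$ converges locally uniformly. So Condition 4 holds. Conversely, Condition 4 gives a limit for $\mu/s_v(\mu)^2$, which is $D(tv)/t^2$ at $t=s_v(\mu)$. $\square$

Finally, we show explicitly that the segment condition itself is not sufficient.

PROPOSITION 11: *There is a problem (NP) satisfying A.1–A.3, with $n=3$ and $m=4$, such that $f$ is finite and $C^\infty$, $f$ is constant on every line containing a nontrivial segment on which it is affine, and $x(\mu)$ does not converge.*

*Proof:* Put $\eta(t)=(2+\sin\log t)/20$. The functions $t^{-1}e^{-\eta(t)/t^2}$ and $t^{-1}e^{-1/t}$ tend to zero, with all their derivatives, as $t\downarrow0$. Their first derivatives are positive for small $t$; for the first function this follows from $2\eta-t\eta'\ge1/20$. So there are even, strictly convex $C^\infty$ functions $g_1,g_2$ on $\Re$ such that

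$$t\,g_1'(t)=e^{-\eta(t)/t^2},\qquad t\,g_2'(t)=e^{-1/t}\qquad\text{for small }t>0.$$

Take

$$f(x)=g_1(x_1)+g_2(x_2),\qquad F(x)=\mathrm{diag}\left(\begin{pmatrix}x_3&x_1\\x_1&x_2\end{pmatrix},\ x_1,\ 1-x_3\right).$$

The function $f$ is affine only on segments parallel to the third axis, and it is constant in that direction. Assumptions A.1 and A.2 are clear, and Sol(NP) $=\{(0,0)\}\times[0,1]$.

With $\theta=x_1^2/x_2$, the equations $\nabla\Phi_\mu(x)=0$ become

$$x_3=\frac{1+\theta}2,\qquad x_1g_1'(x_1)=\mu\,\frac{1-5\theta}{1-\theta},\qquad x_2g_2'(x_2)=\mu\,\frac{1+\theta}{1-\theta}.$$

Both $x_1(\mu)$ and $x_2(\mu)$ tend to $0$. For small $\mu$, dividing the last two equations gives

$$\theta=\eta(x_1)+x_1^2\log\frac{1-5\theta}{1+\theta}.$$

The logarithm is negative, so $0<\theta<3/20$, and the logarithm is therefore bounded. Thus $x_3(\mu)=\frac12(1+\eta(x_1(\mu)))+o(1)$. Since $x_1(\mu)$ is positive, continuous and tends to $0$, every point of $[21/40,23/40]$ is a cluster value of $x_3(\mu)$. $\square$

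## 6. FINAL REMARKS

1. In the proof of Proposition 3, the end point is determined by $F$, $x^*$, $\ell$, the $c_j$ and $M_j$, the bases, the scales up to asymptotic equivalence, and the limits $\Delta$. In particular, for a self-concordant objective the primal-dual end point does not change if $f$ is replaced by its second order Taylor polynomial at a solution.

2. There is no largest class of the form (3) in which all paths converge. Let $p>1$, and let $g$ be an even function on $\Re$, of class $C^2$ with $g''>0$ away from $0$, and equal to $|t|^p(2+\sin\log\log(1/|t|))$ near $0$. Its scale $s_1$ at $0$ is regularly varying, and $s_1(\mu)/\mu^{1/p}$ oscillates between positive constants. Its scales at other points are asymptotic to multiples of $\sqrt\mu$. Hence all the paths generated by $\{g\}$ converge if and only if $p$ is irrational. For irrational $p$, the families $\{g\}$ and $\{|t|^p\}$ both satisfy Condition 1, but their union does not.

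3. The necessity in Theorem 1 concerns classes of problems, and an individual path may converge although Condition 4 fails. We have not characterized convergence for families containing nonrectangular functions of several variables. Nor have we treated nonlinear matrix constraints, which [9] covers in the analytic case.
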